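# Half-integral minimum cost multiflows by path switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov proved that an undirected network with integer capacities and nonnegative costs has a half-integral minimum-cost maximum multiflow, provided that every two terminals may be connected. We give a short primal proof. One exchange between two paths shows that the paths used by optimal multiflows of least total load are exactly the source–sink paths of a digraph. The theorem then follows from the integrality of ordinary flows. The argument needs no dual solution, no analysis of shortest paths and no perturbation of zero costs. For integer data, the half-integrality of the dual program follows as a corollary.

## 1. Introduction

All graphs and digraphs below are finite and loopless. A graph $G$ has vertex-set $VG$ and edge-set $EG$. A *dart* is an edge together with a direction, so every edge has two darts. We write a walk as its sequence of darts, and a *path* is a walk without repeated vertices. The reverse of a walk $P$ is $P^{-1}$, and $P\cdot Q$ denotes concatenation.

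A *network* $N=(G,T,c,a)$ consists of a graph $G$, a set $T\subseteq VG$ of *terminals*, *capacities* $c:EG\to\mathbf Z_+$ and *costs* $a:EG\to\mathbf R_+$. Zero values are permitted. Let $\mathcal P$ be the set of paths whose ends are distinct terminals; $P$ and $P^{-1}$ count as different members. A *multiflow* is a function $f:\mathcal P\to\mathbf R_+$ whose *loads* satisfy

$$\zeta^f(e):=\sum\bigl(f(P)\mid P\text{ uses }e\bigr)\le c(e)\qquad\text{for all }e\in EG.\tag{1}$$

Its *value* is $v(f):=\sum_P f(P)$ and its *cost* is $a(f):=\sum_e a(e)\zeta^f(e)$. It is *half-integral* if $2f$ is integer-valued. Our subject is the problem

$$\text{minimize }a(f)\text{ over the multiflows }f\text{ of maximum value.}\tag{2}$$

For two terminals, (2) has an integral optimum by classical flow theory [FF]. For $a=0$ it has a half-integral optimum, by Cherkasskij [Ch] and Lovász [Lo]. The general result is due to Karzanov [Ka1, Ka2].

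**Theorem 1.** *For every network $N$, problem (2) has a half-integral optimal solution.*

(The statement in the report version of [Ka2] reads $|T|\le3$, where the context calls for $|T|\ge3$. Here $|T|$ is arbitrary.) As in [Ka2], this is deduced from a theorem on the parametric program

$$\text{maximize }w(f):=p\,v(f)-a(f)\text{ over all multiflows }f.\tag{3}$$

**Theorem 2.** *For every network $N$ and every real $p\ge0$, program (3) has a half-integral optimal solution.*

The first proof [Ka1] was algorithmic. The direct proof in [Ka2] starts from an optimal solution $l$ of the dual program

$$\text{minimize }\sum_e c(e)l(e)\quad\text{subject to }l\ge0,\quad l(P)\ge p-a(P)\ \ (P\in\mathcal P),\tag{4}$$

where $l(P)$ and $a(P)$ are sums over the edges of $P$. It describes the $(a+l)$-shortest paths by potentials and divides their vertices into terminal zones and central vertices. It then builds a double covering network, with a gadget for each central vertex. The construction assumes positive costs, so zero costs need a further argument.

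Later proofs establish more general statements. Those of Babenko and Karzanov [BK] and Hirai [Hi1, Hi2] also rest on the structure of an optimal dual solution. Fukunaga [Fu] analyses the extreme points of a cut relaxation through laminar families and a counting argument.

In Section 2 we prove Theorems 1 and 2 using only primal solutions. Suppose two paths of a multiflow share a dart. Either they can be reconnected so as to avoid its edge, or they have a common first or last terminal and can exchange tails. In an optimal multiflow of least total load the first case cannot occur. It follows that the paths of all such multiflows form a family closed under exchanging tails, and such a family is the set of source–sink paths of a digraph. The only theorem we import is the integrality of single-commodity minimum-cost flows.

Several ingredients are old. Switching paths is a standard tool for multiflows [Ch, Lm], and breaking ties by total load is a familiar device. Path systems closed under switching were studied by Hoffman [Ho]. The last step, which halves an integral flow in a digraph representing each edge twice, is Karzanov's [Ka2]. What appears to be new is the use of statement (2.1) to obtain that digraph directly, in place of the dual analysis and the covering construction.

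In Section 3 we recover the dual result of [Ka2] from Theorem 2.

**Theorem 3.** *If $a$ and $p$ are integral, then (4) has a half-integral optimal solution.*

These are existence proofs. The algorithms of [Ka2] are not considered here.

## 2. Switching and the dart network

Fix $N$ and $p$. Call a multiflow *lean* if it is optimal for (3) and has the least total load $\sum_e\zeta^f(e)$ among the optimal multiflows. Since the multiflows form a polytope, the lean ones form a nonempty convex set. Call a path *good* if some lean multiflow is positive on it.

By averaging, we obtain one lean multiflow $f$ that is positive on every good path. Reversing all paths changes neither value nor loads, so after averaging $f$ with its reverse we also have $f(P)=f(P^{-1})$ for all $P$. Fix this $f$. It has the following property:

$$\text{if }f':\mathcal P\to\mathbf R_+,\ \ v(f')=v(f)\ \text{ and }\ \zeta^{f'}\le\zeta^f,\ \text{ then }f'\text{ is lean and }\zeta^{f'}=\zeta^f.\tag{5}$$

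Indeed, such an $f'$ satisfies (1), and it is optimal because $a\ge0$. Its total load therefore cannot be smaller than that of $f$.

**(2.1)** *If $P=P_1\cdot d\cdot P_2$ and $Q=Q_1\cdot d\cdot Q_2$ are good paths through the same dart $d$, then $P_1\cdot d\cdot Q_2$ is a good path.*

*Proof.* We may assume $P\ne Q$. Let $P$ run from $s$ to $t$, and $Q$ from $s'$ to $t'$. Define two walks as follows:

(i) if $s\ne s'$ and $t\ne t'$, put $R:=P_1\cdot Q_1^{-1}$ and $R':=P_2^{-1}\cdot Q_2$;

(ii) if $s=s'$ or $t=t'$, put $R:=P_1\cdot d\cdot Q_2$ and $R':=Q_1\cdot d\cdot P_2$.

Each of $R,R'$ joins two distinct terminals. In (i) their pairs of ends are $(s,s')$ and $(t,t')$. In (ii) they are $(s,t)$ and $(s',t')$, in some order.

Let $\varepsilon:=\min\{f(P),f(Q)\}>0$. Shorten $R$ and $R'$ to paths by deleting closed subwalks, if there are any. Form $f'$ from $f$ by subtracting $\varepsilon$ on each of $P,Q$ and adding $\varepsilon$ on each of these two paths. The value is unchanged. No load increases, since $R$ and $R'$ together use each edge at most as often as $P$ and $Q$ do.

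By (5), $f'$ is lean and no load has decreased. This excludes (i), where the edge of $d$ loses load. It also shows that nothing was deleted from $R$. Thus $R=P_1\cdot d\cdot Q_2$ belongs to $\mathcal P$ and $f'(R)>0$, so $R$ is good. •

The *dart network* $D$ is the following digraph. Its vertices are the darts of $G$, a source $\alpha$ and a sink $\omega$. Its arcs are the pairs of consecutive terms in the sequences $\alpha,d_1,\dots,d_k,\omega$, where $d_1\dots d_k$ ranges over the good paths. Each dart, as a vertex of $D$, receives the capacity and the cost of its edge.

**(2.2)** *A sequence $\alpha,d_1,\dots,d_k,\omega$ is a directed path in $D$ if and only if $d_1\dots d_k$ is a good path.*

*Proof.* The "if" part holds by definition. For the converse, the arc $(\alpha,d_1)$ shows that some good path begins with $d_1$. Suppose a good path $P$ begins with $d_1\dots d_i$. Choose a good path $Q$ that gives rise to the arc leaving $d_i$ in our sequence, and apply (2.1) to $P$ and $Q$ at $d_i$. The resulting good path begins with $d_1\dots d_{i+1}$ if $i<k$, and equals $d_1\dots d_k$ if $i=k$. The claim follows by induction. •

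We use the classical integrality theorem for flows in the following form.

**(2.3)** *Let a digraph have a source $\alpha$, a sink $\omega$ and no arc $(\alpha,\omega)$. Let every other vertex have a capacity in $\mathbf Z_+$ and a cost in $\mathbf R_+$. Consider the nonnegative weightings $g$ of the directed $\alpha$–$\omega$ paths in which the total weight through each such vertex is at most its capacity. Then the maximum of $\sum_P g(P)(p-\operatorname{cost}(P))$ is attained by an integer-valued $g$.*

(To obtain this form, split each inner vertex into an arc with the same capacity and cost. Give the original arcs cost $0$ and unlimited capacity, and add an arc $(\omega,\alpha)$ of cost $-p$ and unlimited capacity. There is an integral minimum-cost circulation [FF; Sc, Ch. 12]. Decompose it into unit cycles and discard those avoiding $(\omega,\alpha)$, which have nonnegative cost.)

*Proof of Theorem 2.* By (2.2), we may identify the good paths with the $\alpha$–$\omega$ paths of $D$. The objective in (2.3) is then $w$. Since $f(P)=f(P^{-1})$, the weighting $2f$ puts weight exactly $\zeta^f(e)\le c(e)$ on each dart of an edge $e$, so it is feasible in $D$. By (2.3), there is a feasible integer weighting $g$ with $w(g)\ge w(2f)$. Each edge has two darts, so $\zeta^g\le2c$. Hence $g/2$ is a half-integral multiflow with $w(g/2)\ge w(f)$, and it is optimal. •

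*Proof of Theorem 1.* There are finitely many half-integral multiflows. By Theorem 2, one of them, say $h$, is optimal in (3) for arbitrarily large $p$. For these $p$ and every multiflow $h'$,

$$p\,\bigl(v(h)-v(h')\bigr)\ge a(h)-a(h').$$

Letting $p\to\infty$ gives $v(h)\ge v(h')$. If $v(h)=v(h')$, the same inequality gives $a(h)\le a(h')$. •

## 3. Dual solutions

Theorem 3 follows from Theorem 2 by the integrality argument of Hoffman [Ho] and Edmonds and Giles [EdG], which we include for completeness.

*Proof of Theorem 3.* The feasible region $L$ of (4) is a nonempty polyhedron in $\mathbf R_+^{EG}$ that does not depend on $c$. For $b\in\mathbf Z_+^{EG}$, the minimum $\varphi(b):=\min\{b\cdot l\mid l\in L\}$ is attained at a vertex of $L$. By linear programming duality, $\varphi(b)$ is the optimum of (3) with capacities $b$. Since $a$ and $p$ are integral, Theorem 2 gives $\varphi(b)\in\frac12\mathbf Z$.

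It suffices to show that every vertex $l$ of $L$ is half-integral. Let $b\in\mathbf Z_+^{EG}$ be the sum of the coefficient vectors of the constraints in (4) that are tight at $l$, nonnegativity constraints included. Then $l$ is the unique minimizer of $b$ over $L$. Let $\chi_e$ be the unit vector of an edge $e$. As $L$ has finitely many vertices, $l$ also minimizes $Mb+\chi_e$ when the integer $M$ is large enough. Therefore

$$l(e)=\varphi(Mb+\chi_e)-\varphi(Mb)\in\tfrac12\mathbf Z.\qquad\bullet$$

## References

[BK] M. A. Babenko and A. V. Karzanov, Min-cost multiflows in node-capacitated undirected networks, *J. Comb. Optim.* 24 (2012); arXiv:1001.0125.

[Ch] B. V. Cherkasskij, A solution of a problem on multicommodity flows in a network, *Ekonomika i Mat. Metody* 13 (1977), 143–151 (in Russian).

[EdG] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* 1 (1977), 185–204.

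[FF] L. R. Ford and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[Fu] T. Fukunaga, Approximating the generalized terminal backup problem via half-integral multiflow relaxation, *SIAM J. Discrete Math.* 30 (2016); arXiv:1409.5561.

[Hi1] H. Hirai, Half-integrality of node-capacitated multiflows and tree-shaped facility locations on trees, *Math. Programming* 137 (2013), 503–530.

[Hi2] H. Hirai, L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem, *Discrete Optim.* 18 (2015); arXiv:1411.4444.

[Ho] A. J. Hoffman, A generalization of max flow–min cut, *Math. Programming* 6 (1974), 352–359.

[Ka1] A. V. Karzanov, A minimum cost maximum multiflow problem, in *Combinatorial Methods for Flow Problems*, Institute for System Studies, Moscow, 1979, 138–156 (in Russian).

[Ka2] A. V. Karzanov, Minimum cost multiflows in undirected networks, Report RR 849-M, Laboratoire ARTEMIS, Grenoble, 1991; journal version in *Math. Programming* 66 (1994).

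[Lm] M. V. Lomonosov, Combinatorial approaches to multiflow problems, *Discrete Appl. Math.* 11 (1985), 1–93.

[Lo] L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Math. Acad. Sci. Hungar.* 28 (1976), 129–138.

[Sc] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
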